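# A short proof of asymptotic normality for the integrated squared error of an orthogonal series density estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n$ be the orthogonal series estimate of a bounded density $f$, based on $n$ independent observations. Ghorai (1980) showed that $n\int(f_n-f)^2$, suitably standardized, is asymptotically normal under conditions on the bias, the variance, the fourth moments of the basis and the number of terms. We prove this by differentiating a characteristic function and conditioning on all but two observations. No martingale theory or Gaussian comparison is used, and no moment of a sum beyond the second is computed. The proof allows a weaker restriction on the number of terms. Two examples show that neither this restriction nor the boundedness of $f$ can simply be omitted.

*Key words and phrases:* Orthogonal series density estimate, integrated squared error, degenerate U-statistic, characteristic function.

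## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a square integrable density $f$ on a finite or infinite interval $[a,b]$. Given a complete real orthonormal basis $\{\phi_k:k\ge0\}$ of $L_2[a,b]$ and integers $q_n$, the orthogonal series estimate of $f$ is

$$f_n(x)=\sum_{k=0}^{q_n}\hat a_k\phi_k(x),\qquad \hat a_k=\frac1n\sum_{j=1}^n\phi_k(X_j).\tag{1}$$

Ghorai [6, Theorem 2] proved a central limit theorem for $\int(f_n-f)^2dx$, for bounded $f$ and under assumptions (A1)–(A4) below. Our purpose is to give a short, self-contained proof.

Bickel and Rosenblatt [2] treated the same functional for kernel estimates, and Nadaraya [9] and Viollaz [14] obtained early results for series estimates. The difficulty lies in a degenerate U-statistic whose kernel changes with $n$. Three methods are in common use for it.

- Ghorai [6], Hall [8] and Peng and Schick [11] apply a martingale central limit theorem. This requires a Lindeberg-type condition and a law of large numbers for the quadratic variation, which are checked through fourth moments of sums.
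- Xu, Zhang and Wu [15] replace the summands by Gaussian vectors one at a time. This requires moments of sums of order above two, followed by a central limit theorem for the Gaussian quadratic form.
- Döbler and Peccati [4] use Stein's method of exchangeable pairs together with a product formula for U-statistics. Fang and Koike [5] use a multivariate form of Stein's method.

Recently Naumov, Samsonov, Spokoiny and Ulyanov [10] obtained a sharp, and much deeper, Gaussian approximation on balls. Together with Lindeberg's theorem it implies Theorem 1 below. What we offer is therefore the proof, and not a new limit theorem.

We single out one pair of observations. Given the others, the only troublesome term becomes a bilinear form, and the largest eigenvalue of a covariance matrix bounds it in one line. This step takes the place of the law of large numbers, the Gaussian replacement and the product formula. The only moments of sums that we compute are two variances, and the only limit theorems that we quote are Lévy's continuity theorem and Slutsky's lemma.

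The ingredients have precedents. The differential equation for the characteristic function is the method of Stein [12] and Tikhomirov [13]; see Götze and Tikhomirov [7] for quadratic forms. Removing all summands that share an index with a given pair is the device of Barbour and Eagleson [1]. Factorizing an exponential against a degenerate kernel is familiar from Berry–Esseen bounds for nondegenerate U-statistics, as in Callaert and Janssen [3]. We have not seen these combined as they are here.

## 2. Notations and assumptions

Let $X$ have density $f$, and put $a_k=\mathrm E\,\phi_k(X)$ and

$$Y(x)=(\phi_k(x)-a_k)_{0\le k\le q_n},\qquad Y_j=Y(X_j).$$

Let $\Sigma$ be the covariance matrix of $Y_1$, with largest eigenvalue $\lambda_n$, and write $|\cdot|$ for the Euclidean norm. Define

$$\mu_n=\operatorname{tr}\Sigma,\qquad \sigma_n^2=\operatorname{tr}\Sigma^2,\qquad \kappa_n=\frac{\mathrm E|Y_1|^4}{\sigma_n^2},\qquad T_n=\frac{n\int(f_n-f)^2dx-\mu_n}{\sqrt2\,\sigma_n}.$$

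We consider only $n\ge3$ for which $\sigma_n>0$ and $\mathrm E|Y_1|^4<\infty$. The assumptions of [6] are:

- (A1) $\;n\sigma_n^{-1}\sum_{k>q_n}a_k^2\to0$;
- (A2) $\;\sigma_n\to\infty$;
- (A3) $\;\mathrm E\,\phi_k^4(X)\le M<\infty$ for all $k$;
- (A4) $\;q_n=O(n^\delta)$ for some $\delta\in[1/4,1/3)$.

The statement of Theorem 2 in [6] names only (A1)–(A3). Its proof also uses (A4) and the finiteness of $L=\sup f$, which is automatic for continuous $f$ on a compact interval. Examples 1 and 2 show that the statement is false if either is left out.

Finally, put $\nu=n(n-1)/2$ and

$$h(x,y)=\frac{\langle Y(x),Y(y)\rangle}{\sigma_n},\qquad h_{jl}=h(X_j,X_l),\qquad U_n=\frac1{\sqrt\nu}\sum_{j<l}h_{jl}.$$

## 3. Results

**Lemma 1.** *Let $\tau(x)=\mathrm E\,h^2(x,X)$. Then*

(i) $\mathrm E\,h(x,X)=0$ *for all $x$, and* $\mathrm E\,h_{12}^2=1$;

(ii) $\mathrm E\,h_{12}^4\le\kappa_n^2$ *and* $\mathrm E\,\tau^2(X)\le\kappa_n$;

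(iii) $|\mathrm E\,h_{12}\,g(X_1)g(X_2)|\le(\lambda_n/\sigma_n)\,\mathrm E|g(X)|^2$ *for every bounded measurable complex function $g$.*

*Proof.* We have $\mathrm E\,Y_1=0$ and $\tau(x)=\langle Y(x),\Sigma Y(x)\rangle/\sigma_n^2$, which give (i). Since $\lambda_n\le\sigma_n$, we have $\tau(x)\le|Y(x)|^2/\sigma_n$. This and $|h_{12}|\le|Y_1||Y_2|/\sigma_n$ give (ii).

For (iii) let $v=\mathrm E\,[g(X)Y(X)]$. The left side equals $|\sum_kv_k^2|/\sigma_n\le|v|^2/\sigma_n$, and by Cauchy–Schwarz

$$|v|^2=\mathrm E\,[g(X)\,v^*Y(X)]\le\big(\mathrm E|g(X)|^2\big)^{1/2}\lambda_n^{1/2}|v|.\qquad\square$$

**Lemma 2.** *The function $\psi(t)=\mathrm E\,e^{itU_n}$ satisfies, for all real $t$,*

$$|\psi'(t)+t\psi(t)|\le\varepsilon_nt^2,\qquad\text{where}\quad \varepsilon_n=\frac{2\lambda_n}{\sigma_n}+\frac{4\kappa_n}{n}+6\sqrt{\frac{\kappa_n}{n}}.$$

Lemma 2 is proved in the Appendix.

**Theorem 1.** *If $f$ is bounded and* (A1)–(A4) *hold, then $T_n\xrightarrow{\mathcal L}N(0,1)$. More generally, this holds for any square integrable $f$ under* (A1) *and*

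$$\lambda_n/\sigma_n\to0,\qquad \kappa_n/n\to0.\tag{2}$$

*Proof.* Suppose first that $f\le L$ and (A3) holds. For a real unit vector $c$ we have $\langle c,\Sigma c\rangle\le\int(\sum_kc_k\phi_k)^2f\,dx\le L$. Also $\mathrm E|Y_1|^4\le(q_n+1)\sum_{k\le q_n}\mathrm E(\phi_k(X)-a_k)^4$. Hence

$$\lambda_n\le L,\qquad \kappa_n\le16M(q_n+1)^2/\sigma_n^2.\tag{3}$$

Thus (A2) and (A4) give (2), and it suffices to prove the second assertion.

By Parseval's identity, $n\int(f_n-f)^2dx=n^{-1}|\sum_jY_j|^2+n\sum_{k>q_n}a_k^2$. Therefore

$$T_n=\sqrt{\frac{n-1}{n}}\;U_n+\frac1{\sqrt2\,n\sigma_n}\sum_{j=1}^n\big(|Y_j|^2-\mu_n\big)+\frac{n}{\sqrt2\,\sigma_n}\sum_{k>q_n}a_k^2.$$

The second term has mean zero and variance at most $\kappa_n/(2n)\to0$. The third tends to zero by (A1). For the first, Lemma 2 gives

$$\big|e^{t^2/2}\psi(t)-1\big|=\Big|\int_0^te^{s^2/2}\big(\psi'(s)+s\psi(s)\big)\,ds\Big|\le\varepsilon_n|t|^3e^{t^2/2}.$$

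By (2), $\varepsilon_n\to0$, so $\mathrm E\,e^{itU_n}\to e^{-t^2/2}$ for every $t$. Lévy's theorem and Slutsky's lemma finish the proof. $\square$

*Remark 1.* By (3), assumption (A4) may be weakened to $q_n^2=o(n\sigma_n^2)$. If $\sigma_n^2$ is at least a constant multiple of $q_n$, then $q_n=o(n)$ suffices.

*Remark 2.* The proof of Lemma 2 uses $h$ only through Lemma 1. Any symmetric kernel satisfying (i) also satisfies (ii) with $\mathrm E\,h_{12}^4$ in place of $\kappa_n$. It satisfies (iii) with $\lambda_n/\sigma_n$ replaced by its norm $\theta$ as an operator on $L_2(f\,dx)$. Since $\theta^4\le\mathrm E\,(\mathrm E[h_{13}h_{23}\mid X_1,X_2])^2$, the same argument proves Hall's theorem [8, Theorem 1].

The two examples that follow concern only the hypotheses and play no part in the proof. In both, $f$ is continuous and square integrable, $q_n\to\infty$ and $q_n/n\to0$. They share the following construction.

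Let $a=-1$, let $f$ vanish on $[-1,0]$, and suppose $\int f^5<\infty$. We build an orthonormal basis $u_1,u_2,\dots$ of $L_2[0,b]$ in stages, starting from $u_1=f/\|f\|_2$. Fix a dense sequence $(w_s)$ of bounded functions in $L_2[0,b]$. At stage $s$ we append the normalized component of $w_s$ orthogonal to the earlier functions, if it is nonzero; this ensures completeness. We then append some step functions, specified in each example. Every $u_l$ has $\mathrm E\,u_l^4(X)<\infty$, and $\mathrm E\,u_l(X)=0$ for $l>1$.

Put $d_l=2+\lfloor(\mathrm E\,u_l^4(X))^{1/2}\rfloor$, and split an orthonormal basis of $L_2[-1,0]$ into groups of sizes $d_l-1$. Transform $u_l$ together with the $l$th group by an orthogonal matrix whose first column has all entries $d_l^{-1/2}$. This gives $d_l$ orthonormal functions, each equal to $u_l/\sqrt{d_l}$ on $(0,b]$. Listed block by block, they form a complete basis $\{\phi_k\}$ that satisfies (A3) with $M=1$.

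For a sequence $n_1<n_2<\cdots$ and $n_s\le n<n_{s+1}$, end the series (1) with the last block of stage $s$. Then (A1) holds, because $a_k=0$ beyond the first block. Moreover, $f_n$, $\mu_n$ and $\sigma_n$ are the same as if computed from the corresponding functions $u_l$ alone.

*Example 1 (unbounded $f$).* Take $b=\infty$ and let $f$ be continuous and unbounded. For instance, normalize a sum of triangular spikes of height $k$ and width $k^{-7}$ at the integers $k\ge1$.

At stage $s$, with $u_1,\dots,u_m$ already chosen, put $K=s+\sum_{l\le m}\operatorname{Var}u_l(X)$. Append a step function $u_{m+1}$ of unit norm, orthogonal to $u_1,\dots,u_m$ and supported in an interval on which $f>K$. Then $\sigma_n\ge\operatorname{Var}u_{m+1}(X)\ge K\ge s$ and $\mu_n\le2\sigma_n$.

Let $n_s$ grow so fast that $q_n\le n^{1/4}$. Now (A1)–(A4) hold, but $T_n\ge-\mu_n/(\sqrt2\,\sigma_n)\ge-\sqrt2$. Hence $T_n$ does not converge to $N(0,1)$.

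*Example 2 (no assumption (A4)).* Take $b=1$ and $f(x)=2\max(x,0)$. At stage $s$, with $u_1,\dots,u_m$ already chosen, divide $B=[1-n_s^{-3/2},1]$ into $m+m^2$ equal intervals. Append $m^2$ orthonormal functions that are constant on these intervals, zero off $B$, and orthogonal to $u_1,\dots,u_m$.

Each new function satisfies $u_l^2\le(m+m^2)n_s^{3/2}$, so its block has size $O(n_s^{3/4})$ for fixed $m$. We may therefore choose $n_s\ge2$ so large that $q_{n_s}\le n_s^{4/5}$. Each new function has variance at least $1$, and $\lambda_n\le2$. Hence $\mu_n\ge m^2$ and $m\le\sigma_n\le3m$. Since $m\to\infty$ with $s$, (A1)–(A3) hold.

For $n=n_s$, with probability at least $1-2n^{-1/2}$ no observation falls in $B$. On this event $n\int(f_n-f)^2dx$ equals the contribution of $u_1,\dots,u_m$, a nonnegative variable of mean at most $2m$. Thus $T_{n_s}\to-\infty$ in probability.

## Appendix

**Proof of Lemma 2.** Separate the summands of $U_n$ according to which of $X_1,X_2$ they involve:

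$$U_n=Z+D(X_1)+D(X_2)+R,\qquad Z=\frac{h_{12}}{\sqrt\nu},\qquad D(x)=\frac1{\sqrt\nu}\sum_{l=3}^nh(x,X_l).$$

The variable $R$ and the function $D$ depend only on $X_3,\dots,X_n$. By Lemma 1(i),

$$\mathrm E\,D^2(X_1)=(n-2)/\nu\le2/n.\tag{a1}$$

Put $\Delta=|Z|+|D(X_1)|+|D(X_2)|$. Since $|e^{ix}-e^{iy}|\le|x-y|$,

$$e^{itU_n}-e^{it(U_n-Z)}=itZ\int_0^1e^{it(U_n-sZ)}ds=itZe^{itR}+\rho,\qquad|\rho|\le t^2|Z|\Delta.$$

By symmetry, $\psi'(t)=i\nu\,\mathrm E\,Ze^{itU_n}$. Also $\nu\,\mathrm E\,Z^2e^{itR}=\mathrm E\,e^{itR}$, because $Z$ and $R$ are independent. Hence

$$\psi'(t)+t\psi(t)=i\nu\,\mathrm E\,Ze^{it(U_n-Z)}+t\,\mathrm E\big(e^{itU_n}-e^{itR}\big)+i\nu\,\mathrm E\,Z\rho.\tag{a2}$$

For the first term of (a2), condition on $X_3,\dots,X_n$ and put $g=e^{itD}-1$, so that $|g|\le|tD|$. As $h$ has mean zero in each argument, the factor $e^{itD(X_1)}e^{itD(X_2)}$ may be replaced by $g(X_1)g(X_2)$. Lemma 1(iii), applied conditionally, and (a1) then give

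$$\nu\,\big|\mathrm E\,Ze^{it(U_n-Z)}\big|=\sqrt\nu\,\big|\mathrm E\,e^{itR}h_{12}\,g(X_1)g(X_2)\big|\le\sqrt\nu\;\frac{\lambda_n}{\sigma_n}\cdot\frac{2t^2}{n}\le\frac{2\lambda_n}{\sigma_n}\,t^2.$$

The other two terms of (a2) are at most $t^2\,\mathrm E\Delta$ and $t^2\,\mathrm E\,h_{12}^2\Delta$ in modulus. By Cauchy–Schwarz, Lemma 1(i), (ii) and (a1),

$$\mathrm E\,h_{12}^2|Z|\le\frac{\kappa_n}{\sqrt\nu},\qquad \mathrm E\,h_{12}^2|D(X_1)|=\mathrm E\,\tau(X_1)|D(X_1)|\le\sqrt{\frac{2\kappa_n}{n}}.$$

The equality holds because $D(X_1)$ does not involve $X_2$. Since $\sqrt\nu\ge n/2$, we obtain

$$\mathrm E\,h_{12}^2\Delta\le\frac{2\kappa_n}{n}+3\sqrt{\frac{\kappa_n}{n}},\qquad\text{and likewise}\qquad\mathrm E\Delta\le\frac2n+\frac3{\sqrt n}.$$

Finally $\kappa_n\ge1$, because $1=(\mathrm E\,h_{12}^2)^2\le\mathrm E\,h_{12}^4\le\kappa_n^2$. Adding the three bounds proves the lemma. $\square$
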